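# When Is One Shortest Path Enough? Geodesic Graph Neural Networks and Gromov Hyperbolicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeling methods for link prediction rerun a graph neural network (GNN) for each query. Geodesic GNNs run it once and pool node embeddings along shortest paths. We determine on which graphs the second approach can replace the first. Our targets are monotone contractive labeled networks, which include the Katz index, personalized PageRank, and nonlinear multi-channel Bellman–Ford networks. For every graph, and every homogeneous target gated by a binary node feature, the GNN depth needed to predict the log-score with small relative error is of the order of the Gromov hyperbolicity $\delta$ of the graph. One arbitrary shortest path attains this depth, and all shortest paths together do no better. For Katz and PageRank, the depth at accuracy $\varepsilon$ is of order $\min\{\mathrm{diam},\delta+\log(1/\varepsilon)\}$. On hyperbolic graphs of bounded degree, sum pooling in constant dimension suffices for the symmetrized score. On almost all regular graphs, no depth suffices unless the embeddings have $n^{\Omega(1)}$ bits. The main tool is a nonlinear form of Ancona's inequality.

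## 1 Introduction

A plain GNN computes the embedding of a node without knowing which link will be queried. The labeling trick [1, 2] supplies this information by marking an endpoint before message passing. NBFNet [3], for example, injects a signal at $u$ and reads what arrives at $v$. The price is a new run for every marked node or pair.

Kong, Chen and Zhang [4] proposed the Geodesic GNN (GDGNN) to avoid this cost. It runs one unlabeled GNN and answers a query by pooling embeddings on shortest paths. Its *horizontal* version reads one shortest path. Its *vertical* version reads the neighbors of the endpoints that lie on any shortest path. The design assumes that the effect of a label travels along geodesics, and its authors ask whether a single path carries enough of it.

The existing guarantees do not test this assumption. The theorem of [4] says that GDGNN separates almost all pairs of sparse regular graphs. Ferrini et al. [5] show that a sequence model along shortest paths is more expressive than several other one-run models. Neither result says when a geodesic model reproduces the output of a labeled network.

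We show that the answer is governed by one classical parameter, the Gromov hyperbolicity $\delta$. It is bounded on trees, chordal graphs and fixed tilings of the hyperbolic plane, and it is large on long cycles and large square grids. We prove three kinds of results.

- **One path suffices at depth $O(\delta)$.** This holds for nonlinear targets, for pairs at any distance, and for any choice of the path (Theorem 1). With bounded degree and a homogeneous target, the order-free sum pooling of GDGNN is enough (Theorem 3).
- **All paths together need depth $\Omega(\delta)$.** This holds on every graph and for every homogeneous target with a binary gate (Theorem 4). The optimal depth is therefore determined graph by graph (Corollary 5).
- **On random regular graphs, depth alone cannot help.** Even an encoder that sees the whole input needs polynomially many bits per node (Theorem 6).

The signal of a label decays exponentially with distance, so predicting zero already achieves a small additive error for distant pairs. Ranking such pairs requires control of the logarithm of the score, and this is what we estimate.

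## 2 Preliminaries

**Graphs.** Let $G=(V,E)$ be a finite connected graph with $n\ge2$ nodes and distance $d$. We write $N(v)$ for the neighbors of $v$ and $N[v]=N(v)\cup\{v\}$. The set of nodes within distance $r$ of a node or set $S$ is $B(S,r)$. The *interval* $I(u,v)$ is the union of all shortest paths from $u$ to $v$.

The Gromov product is $(x|y)_o=\frac12(d(o,x)+d(o,y)-d(x,y))$. We let $\delta=\delta(G)$ be the least positive integer such that
$$(x|z)_o\ge\min\{(x|y)_o,(y|z)_o\}-\delta\qquad\text{for all }o,x,y,z\in V.\tag{1}$$
This is the usual hyperbolicity [6], rounded up to a positive integer.

**Labeled networks.** A state $h$ assigns a vector $h_v\in[0,\infty)^m$ to each node, and $\|h_v\|$ is its largest entry. Inequalities are entrywise, and a scalar also denotes the constant vector or state. A message-passing layer $\Phi$ has a rule $\Phi_v$ at each node, which maps $(h_w)_{w\in N[v]}$ to $[0,\infty)^m$. The rule is determined by the features of $v$ and its edges.

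**Definition 2.1.** Let $0<a\le\gamma<1$. The layer $\Phi$ is *admissible* if $\Phi(0)=0$ and:

- (A1) $h\le h'$ implies $\Phi(h)\le\Phi(h')$;
- (A2) $\Phi(ch)\le c\,\Phi(h)$ for $c\ge1$;
- (A3) $\Phi(h+c)\le\Phi(h)+\gamma c$ for $c\ge0$;
- (A4) $\Phi_v(h)\ge a\|h_w\|$ for $w\in N(v)$, whenever $h\le1$.

It is *homogeneous* if (A2) is an equality.

By (A1) and (A3), $\Phi$ is a contraction in the maximum norm. If we label $u$ and iterate the layer, the states converge to the unique solution of
$$h^u=\Phi(h^u)+(1-\gamma)e_u,$$
where $e_u$ equals $1$ at $u$ and $0$ elsewhere. The *score* $s(u,v)$ is the first entry of $h^u_v$, and the *log-score* is $L(u,v)=-\log s(u,v)$.

On a graph of maximum degree $\Delta$, the following are homogeneous examples, up to normalization of the score:

- the Katz index, $\Phi_v(h)=\beta\sum_{w\in N(v)}h_w$ with $\beta\Delta<1$;
- personalized PageRank, $\Phi_v(h)=\gamma\,\mathrm{mean}_{w\in N(v)}h_w$;
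- the most reliable path, $\Phi_v(h)=\max_{w\in N(v)}\beta_{vw}h_w$ with $\beta_{vw}\in[a,\gamma]$.

The class also contains multi-channel layers $\tanh(\mathrm{AGG}_w\,W_{vw}h_w)$ with positive matrices of small norm. Here AGG may be any positive combination of sum, mean, max and min other than min alone. Without the $\tanh$, these layers are homogeneous.

**Geodesic models.** An *encoder* gives every node an embedding before the query is known. It has *depth* $R$ if the embedding of $w$ depends only on the inputs at the nodes of $B(w,R)$. The input at a node consists of its rule, its identifier, its neighbors' identifiers, and possibly random bits. A GNN with identifiers and $R+O(1)$ unrestricted layers can compute any such embedding [7].

A *horizontal model* answers a query $(u,v)$ from the embeddings along one shortest path. An *all-geodesic model* may use any function of the embeddings on $I(u,v)$. This class includes both versions of GDGNN and the model of [5].

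A model is *$\varepsilon$-accurate* if its output $\hat L$ satisfies
$$|\hat L(u,v)-L(u,v)|\le\varepsilon\,d(u,v)\qquad\text{for all }u\ne v.$$
For a randomized model, we require this with probability at least $2/3$ for each query. Since $L(u,v)=\Theta(d(u,v))$, this is relative error $O(\varepsilon)$ in the log-score. Taking $\varepsilon=\eta/d_{\max}$ gives the score itself within a factor $e^{\eta}$ for all pairs up to distance $d_{\max}$.

Unless stated otherwise, implicit constants depend only on $a$ and $\gamma$.

## 3 Geodesic Pooling versus the Labeling Trick

We first explain why hyperbolicity is the relevant parameter. We then give the horizontal models, the matching lower bound, and the result for random regular graphs.

### 3.1 Intuition and Overview

In a tree, every signal from $u$ to $v$ crosses each node of the path between them. Each node can record in advance how it transmits a signal, and a query only has to compose these records.

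In a hyperbolic graph, a ball around a node of the geodesic plays the same role. A signal can bypass a ball of radius $r$, but the detour is exponentially long in $r/\delta$, and contraction makes its contribution tiny. For a linear network, one can study this by summing over walks. A nonlinear network has no such expansion, and we use a comparison argument instead.

On a long cycle the picture fails. Take two nearly antipodal nodes and move one of them slightly, so that the shortest path jumps to the other half of the cycle. The log-score changes little, but the two queries read unrelated features. We show that every graph contains such a pair of queries at scale $\delta$.

### 3.2 Horizontal Geodesic Models

#### 3.2.1 Recurrent Pooling

Fix radii $r$ and $R\ge13r$. For a node $w$ and a state $g$, let $T_wg$ be the state that equals $g$ on $B(w,4r)$, vanishes outside $B(w,R)$, and satisfies $h=\Phi(h)$ at all other nodes. Let $b_w$ be the state that vanishes outside $B(w,R)$ and satisfies $h=\Phi(h)+(1-\gamma)e_w$ inside it. The embedding of $w$ describes $T_w$ and $b_w$, so the encoder has depth $R$.

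Given a shortest path $u=p_0,\dots,p_d=v$, put $w_j=p_{9rj}$ for $0\le j\le J=\lfloor d/(9r)\rfloor$. The pooling layer computes
$$g^0=b_u,\qquad g^j=T_{w_j}g^{j-1},\tag{2}$$
and outputs minus the logarithm of the first entry of $g^J_v$. It only needs to store $g^j$ on $B(w_j,13r)$. Identifiers serve only to match the nodes of overlapping balls, and the output does not depend on them.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $\delta\ge1$ there are radii*
$$r=O\Big(\delta\log\Big(2+\frac{\log(1/\varepsilon)}{\delta}\Big)\Big),\qquad R=O\big(\delta+\log(1/\varepsilon)\big)$$
*with the following property. For every graph of hyperbolicity at most $\delta$, every admissible $\Phi$, all $u\ne v$, and every shortest path between them, the model (2) satisfies*
$$0\le\hat L(u,v)-L(u,v)\le\varepsilon\,d(u,v).$$

The proof is in Appendix A. Neither radius depends on $n$ or on $d(u,v)$.

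For networks with signed weights, cancellations can make the signal vanish. We then measure the error against the Lipschitz bound on the signal.

**Corollary 2.** *Let $F$ be any layer on real vector states such that*
$$\|F_v(h)-F_v(h')\|\le\sum_{w\in N[v]}W_{vw}\|h_w-h'_w\|$$
*in some norm, where $W\ge0$ has row sums at most $\gamma$ and $W_{vw}\ge a$ on edges. Let $h^\varnothing$ be its fixed point, and let $h$ be the fixed point after a label of norm at most $1$ is added at $u$. Let $P$ be a shortest path from $u$ to $v\ne u$, and take $R$ from Theorem 1. If $g$ solves the labeled equation on $B(P,R)$ and equals $h^\varnothing$ elsewhere, then*
$$\|h_v-g_v\|\le\varepsilon\,d(u,v)\,(I-W)^{-1}_{vu}.$$

Thus all nodes outside a tube around one path may keep their values from the unlabeled run.

#### 3.2.2 Sum Pooling

Horizontal GDGNN ignores the order of the path, so its natural target is the symmetrized log-score. For that target, the order is not needed.

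**Theorem 3.** *Fix $\delta$, $\Delta$ and $\varepsilon\in(0,1)$. There is a randomized encoder of depth $O(\delta/\varepsilon^2)$, whose embeddings $z_w$ have dimension depending only on $a,\gamma,\delta,\Delta,\varepsilon$, and a function $\rho$, such that the following holds. Let $G$ have hyperbolicity at most $\delta$ and degree at most $\Delta$, and let $\Phi$ be admissible and homogeneous. For every shortest path $P$ with ends $u\ne v$, with probability at least $1-\varepsilon$,*
$$\Big|\rho\Big(\sum_{w\in P}z_w\Big)-L(u,v)-L(v,u)\Big|\le\varepsilon\,d(u,v).$$

The function $\rho$ is a scaled inner product of two blocks of its argument, selected by the length of the path. The proof is in Appendix B.

### 3.3 Vertical and All-Geodesic Models

A lower bound needs features that affect the score, and we use the simplest kind. Fix $\lambda\in(0,1)$. A *gating* is a vector $\chi\in\{\lambda,1\}^V$, and it turns $\Phi$ into the layer $\Phi^\chi_v=\chi_v\Phi_v$. This layer is admissible with parameters $\lambda a$ and $\gamma$. We denote its log-score by $L^\chi$.

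In our lower bounds the model may know all of $G$ and $\Phi$. Only the gates must reach it through the embeddings.

**Theorem 4.** *There is $c=c(a,\gamma,\lambda)>0$ such that the following holds. Let $G$ be any graph with $\delta\ge1/c$, and let $\Phi$ be any homogeneous admissible layer on $G$. No all-geodesic model of depth at most $c\delta$, deterministic or randomized, is $c$-accurate for all gatings of $\Phi$.*

The gate may be arbitrarily weak, since $\lambda$ can be any constant below $1$. Theorems 1 and 4 together give the optimal depth.

**Corollary 5.** *Let $\Phi$ be homogeneous and admissible on $G$, and let $0<\varepsilon\le c$. Let $R^*$ be the least depth of a horizontal model that is $\varepsilon$-accurate for all gatings. Then*
$$R^*+1=\Theta(\delta),$$
*with constants depending only on $a,\gamma,\lambda,\varepsilon$. For the Katz index and personalized PageRank,*
$$R^*+1=\Theta\big(\min\{\mathrm{diam}(G),\ \delta+\log(1/\varepsilon)\}\big),$$
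*with constants depending only on $a,\gamma,\lambda$. Both statements also hold for all-geodesic models.*

The proofs are in Appendix C. A family of graphs therefore admits geodesic models of bounded depth if and only if its hyperbolicity is bounded.

Kong et al. give an example in which vertical pooling separates two links and horizontal pooling does not [4, Appendix G]. For our targets, once identifiers are available, reading more paths saves at most a constant factor in depth.

### 3.4 Expressive Power on Random Regular Graphs

Theorem 4 leaves open whether a deep encoder could compress the missing features into short embeddings. It cannot do so on random regular graphs.

**Theorem 6.** *For every $\Delta\ge3$, $a$ and $\gamma$, there are $\lambda,c\in(0,1)$ such that a $1-o(1)$ fraction of the $\Delta$-regular graphs on $n$ nodes have the following property. Let $\Phi$ be any admissible layer. Suppose that an all-geodesic model, of any depth, outputs*
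$$\tfrac12L^\chi(u,v)\le\hat L(u,v)\le2L^\chi(u,v)$$
*with probability at least $2/3$ for each gating and each query. Then its embeddings have at least $n^c$ bits.*

The proof is in Appendix D.

In contrast, suppose that $\delta$ and $\Delta$ are bounded and the features come from a fixed finite set. Then Theorem 1 meets the same requirement with $O(1)$ bits per node. Each node stores its radius-$R$ neighborhood, with identifiers replaced by colors that are distinct within distance $2R+2$.

**Complexity.** Let $\Phi$ be linear, fix $\delta,\Delta,m$, and take $\varepsilon=\eta/d_{\max}$. Each $T_w$ is then a matrix of size $m\Delta^{O(r)}=\mathrm{polylog}(d_{\max}/\eta)$, and (2) is a sequence of matrix–vector products. Computing all embeddings takes $n\cdot\mathrm{poly}(d_{\max}/\eta)$ arithmetic operations. Given a shortest path of length $d\le d_{\max}$, a query takes $d\cdot\mathrm{polylog}(d_{\max}/\eta)$ operations. It returns the score within a factor $e^\eta$, however small the score is. As in [4], the cost of finding the path is counted separately.

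**Limitations.** The characterization concerns monotone homogeneous networks at equilibrium. For signed networks we prove only Corollary 2, and we make no claim about networks that do not contract. The encoders use identifiers, so they are stronger than 1-WL. The constants are large, and the embedding size can be exponential in $\delta$. The lower bounds are worst-case over the gates, and Theorem 6 needs a small constant $\lambda$. We do not study training.

## 4 Related Works

**Link prediction with one GNN run.** BUDDY [8], NCN [9] and MPLP [10] add information about neighborhood overlaps to unlabeled embeddings. GDGNN [4] and SP4LP [5] use shortest paths. The closest approximation result is the $\gamma$-decaying theory of Zhang and Chen [1]. It approximates Katz and PageRank from balls around the endpoints, with an additive error that decays with the radius. That guarantee is informative about a distant pair only when the radius is comparable to the distance. Local PageRank algorithms, similarly, usually guarantee relative error only above a threshold [11]. The random-sign estimator in Theorem 3 is the device of [12], also used in [10].

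**Potential theory on hyperbolic graphs.** Ancona [13] proved that Green functions on hyperbolic graphs are multiplicative along geodesics up to a constant factor. Gouëzel [14] uses superexponential bounds on the weight of walks that avoid a ball. For linear $\Phi$, our Lemmas 8 and 9 are quantitative forms of these known facts. Our contribution there is a proof without walk expansions, which covers all admissible layers in Lemma 8 and is linear in $\delta$. It uses the classical observation that a concave function of a positive solution is a supersolution. Conditions (A1)–(A3) come from discounted dynamic programming [15] and nonlinear Perron–Frobenius theory [16].

**Converses and lower bounds.** Papasoglu [17] characterizes hyperbolic graphs by thin geodesic bigons. Gerasimov and Potyagailo [18] characterize hyperbolicity by properties of random walks related to Ancona's inequality. Theorem 4 differs in that it excludes every predictor that reads a neighborhood of the geodesics, with a bound linear in $\delta$. Theorem 6 adapts the high-girth encoding argument for distance oracles [19]; see [20] for lower bounds on sparse graphs.

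## 5 Conclusions

For monotone homogeneous labeled networks, hyperbolicity measures the depth that a single GNN run needs in order to replace the labeling trick by geodesic pooling. At that depth one shortest path is enough, and below a constant fraction of it all shortest paths together fail. Random regular graphs show how this differs from distinguishing power. Geodesic models separate almost all pairs of them [4], yet cannot approximate labeled networks on them with short embeddings.

# Appendix

## A Proof of Theorem 1

### A.1 Basic Estimates

For two states, define the *excess* of $h$ over $h'$ by $\kappa_v=\|(h_v-h'_v)_+\|$. Locality, (A1) and (A3) give
$$\Phi_v(h)\le\Phi_v(h')+\gamma\max_{N[v]}\kappa.\tag{3}$$

Suppose that $\kappa_v\le\gamma\max_{N[v]}\kappa$ on a set $\Omega$, and $\kappa\le M$ outside it. A positive maximum of $\kappa$ cannot be attained in $\Omega$, so induction on the distance gives
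$$\kappa_v\le M\gamma^{\,d(v,V\setminus\Omega)}.\tag{4}$$
The right side is $0$ if $\Omega=V$.

The case $M=0$ is the *comparison principle*. If $h\le\Phi(h)+b$ and $h'\ge\Phi(h')+b$ on $\Omega$, and $h\le h'$ outside $\Omega$, then $h\le h'$ everywhere. All boundary value problems below have unique solutions, because $\Phi$ is a contraction. We also use (A2) in the equivalent form $\Phi(ch)\ge c\,\Phi(h)$ for $0\le c\le1$.

Call $h$ a *supersolution* if $\Phi(h)\le h\le1$ everywhere. Applying (A4) along a walk gives the Harnack inequality
$$h_x\ge a^{d(x,y)+2}\|h_y\|.\tag{5}$$
The extra $2$ covers the case $x=y$.

The state $h^u$ is a supersolution, by comparison with the constant $1$. By (A4) and (4),
$$(1-\gamma)a^{d(u,v)}\le h^u_v\le\gamma^{d(u,v)}.\tag{6}$$

By (5), $h^u_w\ge a^2s(u,w)$. Comparison on $V\setminus\{w\}$ therefore gives $h^u\ge a^2s(u,w)h^w$. Hence
$$L(u,v)\le L(u,w)+L(w,v)+O(1)\qquad\text{for all }u,v,w.\tag{7}$$
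Combining (5), (6) and (7),
$$|L(u,v)-L(u',v')|=O\big(d(u,u')+d(v,v')+1\big).\tag{8}$$

### A.2 Walks That Avoid a Geodesic

Fix $\xi\in(0,1/4]$. Let $k\ge7$ be the least integer such that
$$\gamma^{2^k}\le a^{40}\qquad\text{and}\qquad\gamma^{2^k\delta}\le(1-\gamma)\xi,\tag{9}$$
and put $r=2(k+3)\delta$. Then $r\ge20\delta$ and $2^k=O(1+\log(1/\xi)/\delta)$.

The next lemma is a counting form of the standard exponential divergence in hyperbolic spaces.

**Lemma 7.** *Let $P$ be a shortest path and $Q$ a walk with the same ends. If at least $N$ nodes of $P$ are at distance greater than $r$ from $Q$, then the length of $Q$ satisfies*
$$|Q|\ge r2^k\Big(\frac{N}{5\delta}-2\Big).$$

*Proof.* Write $P=p_0\dots p_\ell$. Mark the nodes of $Q$ at times divisible by $r2^k$, and mark its last node. There are at most $|Q|/(r2^k)+2$ marks. Put $\pi(y)=(y|p_\ell)_{p_0}$. The first mark has $\pi=0$ and the last has $\pi=\ell$.

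Let $o=p_i$ be at distance greater than $r$ from $Q$. Consecutive marks $y,y'$ are joined by a chain of $2^k$ steps between nodes of $Q$, each step of distance at most $r$. Every step has Gromov product greater than $r/2$ at $o$. Applying (1) in $k$ rounds gives
$$(y|y')_o>r/2-k\delta=3\delta.$$
The triangle inequality also gives $(p_0|y)_o\ge i-\pi(y)$ and $(y'|p_\ell)_o\ge\pi(y')-i$.

If $\pi(y)<i-2\delta$ and $\pi(y')>i+2\delta$, two more applications of (1) would give $(p_0|p_\ell)_o>0$. This is false because $o\in P$. Hence some mark satisfies $|\pi(y)-i|\le2\delta$. Each mark serves at most $4\delta+1\le5\delta$ values of $i$, and the bound follows. ∎

### A.3 A Nonlinear Ancona Inequality

For a state $h$, let $E_wh$ equal $h$ on $B(w,4r)$ and solve $t=\Phi(t)$ everywhere else. If $h$ is a supersolution, comparison gives $E_wh\le h$. On the ball we then have $\Phi(E_wh)\le\Phi(h)\le h$. So $E_wh$ is also a supersolution.

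**Lemma 8.** *Let $w\in I(u,v)$ with $d(u,w)\ge9r$. Let $h$ be a supersolution with $h=\Phi(h)$ outside $B(u,4r)$. Then*
$$h_v\le(1+2\xi)(E_wh)_v.$$

*Proof.* Put $B=B(w,4r)$, $t=E_wh$ and $\tau=\|h_w\|$. We may assume $\tau>0$, since otherwise $h=0$ by (5). Put $M=a^{-4r-2}\tau$. By (5) and comparison with a constant, $t\le M$ everywhere.

We will bound $h$ by a concave function of $t$ plus a term $\psi$ that accounts for signal bypassing $B$.

*Step 1: the two sides of the ball.* Take a shortest path from $u$ to $v$ through $w$. Index it so that $p_0=w$ and negative indices lie toward $u$. Define
$$A=\Big(B(u,4r)\cup\bigcup_{i\ge0}B(p_{-i},r)\Big)\setminus B,\qquad D=B\cup\bigcup_{j\ge0}B(p_j,r).$$
For every $z\in A$ and $x\in D\setminus B$ there are indices $i,j>3r$ such that
$$d(z,p_{-i})+r\le\tfrac23i,\qquad d(x,p_j)+r\le\tfrac23j.\tag{10}$$
Indeed, an $r$-ball with index at most $3r$ in absolute value lies in $B$. For $z\in B(u,4r)$, take $i=d(u,w)\ge9r$. Since $d(p_{-i},p_j)=i+j$, (10) also shows that $A$ and $D$ are disjoint.

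*Step 2: the bypassing signal.* Put $\psi=0$ on $D$ and $\psi(z)=\|h_z\|$ on $A$. For any other node $y$, let $\psi(y)$ be the maximum of $\|h_z\|\gamma^{|Q|}$ over walks $Q$ from a node $z\in A$ to $y$ that meet $A\cup D$ only in their first node. If there is no such walk, put $\psi(y)=0$. Extending a walk by one edge shows that
$$\gamma\max_{N[x]}\psi\le\psi(x)\qquad\text{for }x\notin A\cup D.\tag{11}$$

We claim that, for every $x\in D\setminus B$ and every entry $\zeta$ of $t_x$,
$$\gamma\max_{N[x]}\psi\le(1-\gamma)\,\xi\,\zeta^2/M.\tag{12}$$

If the left side is positive, it equals $\|h_z\|\gamma^\ell$ for a walk of length $\ell$ from some $z\in A$ to $x$ whose interior avoids $A\cup D$. Take $i,j$ from (10), and put $S=i+j>6r\ge120\delta$. Add shortest paths from $p_{-i}$ to $z$ and from $x$ to $p_j$. This gives a walk $Q$ from $p_{-i}$ to $p_j$ with $|Q|\le\ell+S$.

The interior of the original walk is at distance greater than $r$ from the whole geodesic. By (10), the two added paths are at distance greater than $r$ from every $p_l$ with $-i/3<l<j/3$. There are at least $S/3-1\ge S/4$ such indices. Lemma 7 gives
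$$|Q|\ge r2^k\Big(\frac{S}{20\delta}-2\Big)\ge\frac{r2^kS}{40\delta}\ge2^{k-1}S.$$
Thus $\ell\ge2^{k-2}S$. By (9) and $S\ge8\delta$,
$$\gamma^\ell\le\gamma^{2^{k-3}S}\,\gamma^{2^{k-3}S}\le a^{5S}(1-\gamma)\xi.$$

On the other hand, (5) and (10) give $\|h_z\|\le a^{-2i}\tau$ and $\zeta\ge a^{2j}\tau$. Also $M\le a^{-S}\tau$. Therefore
$$\zeta^2/M\ge a^{4j+S+2i}\|h_z\|\ge a^{5S}\|h_z\|,$$
which proves (12).

*Step 3: a strict supersolution.* Define $f(y)=(1+2\xi)y-\xi y^2/M$ on $[0,M]$. This function is concave, with $f'\ge1$ and $y\le f(y)\le(1+2\xi)y$.

Fix $x\notin B$ and a channel, and let $\zeta$ be the corresponding entry of $t_x=\Phi_x(t)$. The tangent to $f$ at $\zeta$ gives, entrywise,
$$f(t)\le f'(\zeta)\,t+\xi\zeta^2/M.$$
By (A1), (A3) and (A2), the same channel of $\Phi_x(f(t))$ is at most
$$f'(\zeta)\zeta+\gamma\xi\zeta^2/M=f(\zeta)-(1-\gamma)\xi\zeta^2/M.\tag{13}$$

*Step 4: comparison.* Let $H=f(t)+\psi$, with $\psi$ added in every channel, and let $\Omega=V\setminus(A\cup B)$. By (3),
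$$\Phi_x(H)\le\Phi_x(f(t))+\gamma\max_{N[x]}\psi.$$
For $x\in\Omega\setminus D$, this is at most $H_x$ by (11) and (13). For $x\in D\setminus B$, it is at most $H_x$ by (12) and (13).

So $H\ge\Phi(H)$ on $\Omega$, where $h=\Phi(h)$. Moreover $H\ge\psi\ge h$ on $A$, and $H\ge t=h$ on $B$. Comparison gives $h\le H$. Since $v\in D$, we have $\psi(v)=0$, and hence $h_v\le f(t_v)\le(1+2\xi)t_v$. ∎

### A.4 The Recurrence

*Proof of Theorem 1.* Take $\xi=\varepsilon/4$ and $r$ as above. Let $R$ be the least integer such that
$$\gamma^{R-13r}\le\xi a^{17r+2}.$$
Both radii have the stated orders.

First consider the recurrence without truncation: $t^0=h^u$ and $t^j=E_{w_j}t^{j-1}$. Each $t^j$ is a supersolution and solves the equation outside $B(w_j,4r)$. Lemma 8, applied to the triples $(w_{j-1},w_j,v)$, gives
$$h^u_v\le(1+2\xi)^Jt^J_v.\tag{14}$$

Let $M_j$ be the largest entry of $t^j$. It is attained in $B(w_j,4r)$, so (5) gives $t^j\ge a^{17r+2}M_j$ on $B(w_j,13r)$.

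For $j\ge1$, the excess of $t^j$ over $T_{w_j}t^j$ vanishes on $B(w_j,4r)$. By (3), it satisfies the hypothesis of (4) with $\Omega=B(w_j,R)$ and bound $M_j$. On $B(w_j,13r)$ it is therefore at most $M_j\gamma^{R-13r}$. Hence
$$T_{w_j}t^j\ge(1-\xi)t^j\qquad\text{on }B(w_j,13r).$$
The same argument gives $b_u\ge(1-\xi)t^0$ on $B(u,13r)$.

By comparison and (A2), $T_w$ is monotone and satisfies $T_w(cg)\ge c\,T_wg$ for $0\le c\le1$. Also $B(w_j,4r)\subseteq B(w_{j-1},13r)$, and $t^{j-1}=t^j$ on the smaller ball. Induction now gives
$$g^j\ge(1-\xi)^{j+1}t^j\qquad\text{on }B(w_j,13r).$$
Since $v\in B(w_J,9r)$ and $J+1\le d$, this and (14) yield
$$g^J_v\ge e^{-4\xi(J+1)}h^u_v\ge e^{-\varepsilon d}h^u_v.$$

For the other direction, let $P$ be the path. Let $h^P$ solve the labeled equation on $B(P,R)$ and vanish elsewhere. Comparison gives $h^P\le h^u$. Each $B(w_j,R)$ lies in $B(P,R)$, so comparison and induction also give $g^j\le h^P$. Thus
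$$e^{-\varepsilon d}h^u_v\le g^J_v\le h^P_v\le h^u_v,\tag{15}$$
and the theorem follows. ∎

*Proof of Corollary 2.* The scalar layer $y\mapsto Wy$ is admissible. Put $K=(I-W)^{-1}e_u$, and let $K^P$ solve $y=Wy+e_u$ on $B(P,R)$ and vanish elsewhere. Comparison gives $\|h_w-h^\varnothing_w\|\le K_w$ for all $w$.

The function $y_w=\|h_w-g_w\|$ satisfies $y\le Wy$ on $B(P,R)$ and $y\le K$ elsewhere. The function $K-K^P$ satisfies both relations with equality. Hence $y_v\le K_v-K^P_v$, which is at most $\varepsilon\,d(u,v)K_v$ by (15). ∎

## B Proof of Theorem 3

**Lemma 9.** *If $\Phi$ is admissible and homogeneous and $w\in I(u,v)$, then*
$$L(u,v)=L(u,w)+L(w,v)+O(\delta).$$

*Proof.* The upper bound is (7). For the lower bound, take $\xi=1/4$, so that $r=O(\delta)$. If $d(u,w)<9r$, the claim follows from (6) and (8).

Otherwise, on $B(w,4r)$ we have $h^u\le a^{-4r-2}s(u,w)$ and $h^w\ge(1-\gamma)a^{4r}$. By homogeneity, every positive multiple of $h^w$ solves the equation outside this ball. Comparison gives
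$$E_wh^u\le(1-\gamma)^{-1}a^{-8r-2}\,s(u,w)\,h^w.$$
Evaluate this at $v$ and apply Lemma 8. ∎

*Proof of Theorem 3.* Put $S(x,y)=L(x,y)+L(y,x)$. Choose $C=C(a,\gamma)\ge1$ so that $S(x,y)\le C\,d(x,y)$ for $x\ne y$, and so that $S$ is additive along shortest paths up to $C\delta$ per cut. Set
$$N=\lceil8C\delta/\varepsilon\rceil,\qquad N_1=\lceil8CN/\varepsilon\rceil.$$

*Step 1: reduction to short pairs.* Let $P=p_0\dots p_d$. Summing over ordered pairs, define
$$A_j=\sum_{x,y\in P:\ d(x,y)=j}L(x,y)=\sum_{i=0}^{d-j}S(p_i,p_{i+j}).$$
If $d\le N_1$, we use the identity $S(u,v)=A_d$.

If $d>N_1$, cut $P$ at the indices in one residue class modulo $N$. There are at most $2d/N$ cuts, and at most two pieces are shorter than $N$. Averaging over the residue classes gives
$$|S(u,v)-A_N/N|\le2C\delta d/N+2CN\le\varepsilon d/2.$$
It therefore suffices to estimate one $A_j$, with $j\le N_1$ determined by $d$, to within $\varepsilon d/2$.

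*Step 2: local computation.* For $d(x,y)\le N_1$, the truncated solution $b_x$ differs from $h^x$ at $y$ by at most $\gamma^{R-N_1}$, by (4). By (6), depth $R=O(N_1+\log(1/\varepsilon))=O(\delta/\varepsilon^2)$ lets $x$ compute $\tilde L(x,y)\ge0$ within $\varepsilon/8$ of $L(x,y)$. Replacing $L$ by $\tilde L$ turns $A_j$ into a number $\tilde A_j$ with $|\tilde A_j-A_j|\le\varepsilon d/4$.

*Step 3: the embedding.* Give each node an independent uniform vector $\omega_x\in\{\pm1\}^q$. Define
$$z_x=(1,\ \omega_x,\ \nu_x^1,\dots,\nu_x^{N_1}),\qquad\nu_x^j=\sum_{y:\ d(x,y)=j}\tilde L(x,y)\,\omega_y.$$
The sum of the $z_x$ over $P$ reveals $d$ through its first coordinate. It also determines
$$X_j=\frac1q\Big\langle\sum_{x\in P}\omega_x,\ \sum_{x\in P}\nu^j_x\Big\rangle,$$
which has mean $\tilde A_j$.

Each of the $q$ independent terms of this inner product is a product of two linear forms in random signs. Their coefficient vectors are the indicator $\alpha$ of $P$ and
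$$\beta_y=\sum_{x\in P:\ d(x,y)=j}\tilde L(x,y).$$
With $K=2CN_1\Delta^{N_1}$, we have $\|\beta\|_\infty\le K$ and $\|\beta\|_1\le(d+1)K$.

A linear form in random signs has fourth moment at most three times its squared variance. By Cauchy–Schwarz, each term has second moment at most $3\|\alpha\|_2^2\|\beta\|_2^2\le12d^2K^2$. For $q=\lceil192K^2/\varepsilon^3\rceil$, Chebyshev's inequality gives $|X_j-\tilde A_j|\le\varepsilon d/4$ with probability at least $1-\varepsilon$.

The function $\rho$ outputs $X_d$ if $d\le N_1$, and $X_N/N$ otherwise. ∎

## C Proof of Theorem 4

Write $[x,y]$ for a shortest path. Let $\sigma$ be the largest distance from a node on one side of a geodesic triangle to the union of the other two sides.

We recall why $\delta\le3\sigma+1$. For any $o$, the last node of $[x,y]$ within $\sigma$ of $[o,x]$ is within $\sigma+1$ of $[o,y]$. The triangle inequality then gives
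$$(x|y)_o\le d(o,[x,y])\le(x|y)_o+2\sigma+1.$$
Hence $\min\{(x|y)_o,(y|z)_o\}\le d(o,[x,z])+\sigma\le(x|z)_o+3\sigma+1$.

**Lemma 10.** *For every integer $1\le t\le\sigma/2$ there are nodes $u,v,u',v'$ such that*

- *$d(u,u')\le t$ and $d(v,v')\le t$;*
- *$\sigma\le d(u,v)\le29\sigma$ and $0<d(u',v')\le29\sigma$;*
- *$I(u,v)$ and $I(u',v')$ are at distance at least $t^2/(27\sigma)$.*

*Proof.* Choose a triangle and a node $u\in[x,y]$ at distance $\sigma$ from $Y=[x,z]\cup[y,z]$.

*Step 1: a short detour around $u$.* Let $x_1$ be the node of $[x,y]$ at distance $\min\{2\sigma,d(u,x)\}$ from $u$ in the direction of $x$. Let $x_2\in Y$ be nearest to $x_1$. The path $[x_1,x_2]$ has length at most $\sigma$ and stays at distance at least $\sigma$ from $u$. Define $y_1,y_2$ in the same way. Then $x_2$ and $y_2$ are within $3\sigma$ of $u$, so $d(x_2,y_2)\le6\sigma$.

Take $[x_2,z]$ and $[y_2,z]$ inside $Y$. If $d(x_2,z)\le7\sigma$, these paths join $x_2$ to $y_2$ in at most $20\sigma$ steps.

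Otherwise, let $b\in[x_2,z]$ be at distance $7\sigma+1$ from $x_2$. It is farther than $\sigma$ from $[x_2,y_2]$, so it is within $\sigma$ of some $b'\in[y_2,z]$. Since $d(u,b)>4\sigma$, the path $[b,b']$ stays at distance at least $\sigma$ from $u$. The walk through $x_2,b,b',y_2$ has length at most
$$(7\sigma+1)+\sigma+(14\sigma+1)\le24\sigma.$$

In both cases we get a walk from $x_1$ to $y_1$ of length at most $26\sigma$. All its nodes are at distance between $\sigma$ and $28\sigma$ from $u$.

*Step 2: a jump along the detour.* Choose nodes $x_1=z_0,z_1,\dots,z_N=y_1$ on this walk, with consecutive distances at most $t$ and $N\le27\sigma/t$. Let $u'\in[x,y]$ be at distance $t$ from $u$ in the direction of $x$. Define
$$\varphi(w)=d(u,w)-d(u',w).$$
Then $\varphi(z_0)=t$ and $\varphi(z_N)=-t$. So some consecutive pair $v'=z_i$, $v=z_{i+1}$ satisfies $\varphi(v')-\varphi(v)\ge2t/N$.

For $w'\in I(u',v')$ and $w\in I(u,v)$, the triangle inequality gives
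$$\varphi(v')=d(u,v')-d(w',v')-d(u',w')\le\varphi(w'),$$
$$\varphi(v)=d(u,w)+d(w,v)-d(u',v)\ge\varphi(w).$$
Since $\varphi$ is $2$-Lipschitz, $d(w,w')\ge t/N\ge t^2/(27\sigma)$. The other claims follow from Step 1. ∎

*Proof of Theorem 4.* Write $L^1$ and $L^\lambda$ for the log-scores of the two constant gatings. We first show that
$$L^\lambda(u,v)\ge L^1(u,v)+d(u,v)\log(1/\lambda).\tag{16}$$

Put $H_w=\lambda^{d(u,w)}h^u_w$, where $h^u$ is the ungated solution. For $w\ne u$, we have $H\le\lambda^{d(u,w)-1}h^u$ on $N[w]$, so homogeneity gives $\lambda\Phi_w(H)\le H_w$. At $u$, we have $\lambda\Phi_u(H)+1-\gamma\le h^u_u=H_u$. By comparison, $H$ dominates the solution for the constant gating $\lambda$. This proves (16).

Let $C$ be such that, for every gating, the left side of (8) is at most $Ct$ whenever $d(u,u'),d(v,v')\le t$ and $t\ge1$. Put
$$\theta=\min\Big\{\frac12,\frac{\log(1/\lambda)}{4C}\Big\},\qquad t=\lfloor\theta\sigma\rfloor.$$
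For small enough $c$, the assumptions $\delta\ge1/c$ and $R\le c\delta$ imply $t\ge1$ and $2R<t^2/(27\sigma)$. Take the two queries of Lemma 10. The sets $B(I(u,v),R)$ and $B(I(u',v'),R)$ are then disjoint.

Suppose that a model of depth $R$ is $c$-accurate for all gatings. Let $\chi$ equal $1$ on $B(I(u,v),R)$ and $\lambda$ elsewhere. On the query $(u,v)$, the output has the same distribution under $\chi$ as under the constant gating $1$. Two events of probability at least $2/3$ intersect, so
$$|L^\chi(u,v)-L^1(u,v)|\le58c\sigma.$$
In the same way,
$$|L^\chi(u',v')-L^\lambda(u',v')|\le58c\sigma.$$

Apply (8) once to $L^\chi$ and once to $L^\lambda$. Together with (16), this gives
$$\sigma\log(1/\lambda)\le L^\lambda(u,v)-L^1(u,v)\le2Ct+116c\sigma\le\tfrac12\sigma\log(1/\lambda)+116c\sigma.$$
This is false for $c<\log(1/\lambda)/232$. ∎

*Proof of Corollary 5.* Theorem 1, with $\lambda a$ in place of $a$, applies to all gatings. Theorem 4 gives $R^*+1\ge c\delta$, which is trivial when $\delta<1/c$. This proves the first statement.

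For the second, depth $\mathrm{diam}(G)$ gives exact answers, and $\delta\le\mathrm{diam}(G)$. It remains to show that an accurate model of depth $R\le\mathrm{diam}(G)-2$ has $R+1=\Omega(\log(1/\varepsilon))$.

Choose adjacent nodes $u,v$ and a node $z$ with $d(u,z)=R+2$. On the query $(u,v)$, the model cannot see the gate at $z$. The score is a sum of positive weights over walks between $u$ and $v$. One such walk has length $2R+5$ and passes through $z$.

With all other gates equal to $1$, changing $\chi_z$ from $1$ to $\lambda$ therefore lowers the score by at least $(1-\gamma)(1-\lambda)a^{2R+5}$. Scores are at most $1$, so the log-score changes by at least as much. Accuracy forces this amount to be at most $2\varepsilon$, and the bound follows.

All upper bounds used horizontal models, and all lower bounds hold for all-geodesic models. ∎

## D Proof of Theorem 6

We find many queries whose intervals lie in one small set of nodes, and whose answers can be set independently by the gates. Throughout, $n$ is large.

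*Step 1: two properties of the graph.* Friedman's theorem [21] states that, with probability $1-o(1)$, every adjacency eigenvalue of a random $\Delta$-regular graph other than the largest has absolute value at most $2\sqrt{\Delta-1}+o(1)$. So there is $\mu=\mu(\Delta)<1$ such that the simple random walk satisfies
$$|P^t(x,y)-1/n|\le\mu^t\qquad\text{for all }x,y,t.\tag{17}$$

Put $q=\lfloor\frac1{16}\log_\Delta n\rfloor$. With probability $1-o(1)$, the ball $B(o,4q)$ around a fixed node $o$ induces a tree. Indeed, exploring it in the configuration model exposes $O(n^{1/4})$ pairs, and so closes a cycle with probability $O(n^{-1/2})$. Fix a graph with both properties.

*Step 2: terminals.* Let $c_1>0$ be a small constant depending only on $\Delta$. Put
$$k=\lfloor n^{c_1}\rfloor,\qquad\ell=\lfloor c_1\log n\rfloor,\qquad T=\lfloor q/4\rfloor,$$
with $c_1$ small enough that $k\le2^q$ and $\ell\le T$.

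Choose $k$ nodes at depth $q$ in the tree, and one descendant of each at depth $2q$. Call these descendants the *terminals* $u_1,\dots,u_k$. Any path of length at most $4q$ between terminals stays in $B(o,4q)$, so their shortest paths are the tree paths. The terminals are thus more than $2q$ apart, and all their intervals lie in a set $U$ with $|U|\le2qk+1$.

*Step 3: wires.* Let $M=\lceil2\log(2n)/\log(1/\mu)\rceil$. For each pair $\{i,j\}$, independently take a random walk of length $M$ from $u_i$, conditioned to end at $u_j$. Call it the *wire* $ij$. The probability that it is at $x$ at time $t$ equals
$$\frac{P^t(u_i,x)\,P^{M-t}(x,u_j)}{P^M(u_i,u_j)}.$$
For $T\le t\le M-T$, (17) bounds this by $3(\mu^T+1/n)\le n^{-\theta}$, where $\theta=\theta(\Delta)>0$.

Take $c_1$ small enough that $k^4(M+1)^2\Delta^{\ell+1}n^{-\theta}<1$. By a union bound, we can fix the wires so that none is within distance $\ell$ of another at any of its times in $[T,M-T]$. Since $2T+\ell<2q$, we obtain:

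> $(*)$ If nodes $y,y'$ lie on two different wires and $d(y,y')\le\ell$, then these wires share a terminal that is within distance $T$ of both $y$ and $y'$.

*Step 4: encoding.* Let $g$ be a large constant. For large $k$, there is a graph $H$ on $\{1,\dots,k\}$ with at least $k^{1+1/g}$ edges and no cycle of length at most $g$, by the deletion method [22]. For $S\subseteq E(H)$, let $\chi$ equal $1$ on the wires of $S$ and $\lambda$ elsewhere.

If $ij\in S$, applying (A4) along the wire gives $s(u_i,u_j)\ge(1-\gamma)a^M$. Hence
$$L^\chi(u_i,u_j)\le C_1\log n,$$
where $C_1$ depends only on $\Delta,a,\gamma$.

Now let $ij\in E(H)\setminus S$, and let $h$ be the gated solution with label at $u_i$. For $w\ne u_i$, (3) and (6) give
$$0<\|h_w\|\le\gamma\chi_w\max_{y\in N[w]}\|h_y\|.$$
Start at $u_j$ and repeatedly move to a maximizing neighbor. The norm increases strictly, so we obtain a path $Q$ ending at $u_i$, with
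$$s(u_i,u_j)\le\prod_{w\in Q\setminus\{u_i\}}\gamma\chi_w.$$
If $Q$ has at least $\ell$ nodes with gate $\lambda$, then $L^\chi(u_i,u_j)\ge(\ell-1)\log(1/\lambda)$.

Otherwise, list the nodes of $Q$ with gate $1$ in order. The list is nonempty because $|Q|>2q$. Assign to each listed node a wire of $S$ that contains it. Add $u_j$ at the start of the list and $u_i$ at the end, and assign the wire $ij$ to these two entries. Consecutive entries are within distance $\ell$.

At each change of wire, $(*)$ gives a shared terminal within distance $T$ of the current position on $Q$. The first of these terminals is $u_j$ and the last is $u_i$. Two successive ones belong to a common wire of $S$, so they are equal or adjacent in $S$.

These terminals therefore trace a walk from $j$ to $i$ in $H-ij$, which has at least $g$ edges. Each edge accounts for at least $2q-2T\ge q$ steps of $Q$. Hence $L^\chi(u_i,u_j)\ge gq\log(1/\gamma)$.

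Choose $g$ large and $\lambda$ small, depending only on $\Delta,a,\gamma$, so that both lower bounds exceed $5C_1\log n$.

*Step 5: counting.* For each $ij\in E(H)$, an answer within a factor $2$ decides whether $ij\in S$. All these answers are computed from the embeddings on $U$.

Let $S$ be uniformly random, and let each embedding have $b$ bits. Each of the $|E(H)|$ independent bits of $S$ can be recovered with probability at least $2/3$ from $b|U|$ bits and the model's randomness. By Fano's inequality,
$$b|U|\ge\big(1-H_2(1/3)\big)\,k^{1+1/g},$$
where $H_2$ is the binary entropy. Since $|U|=O(k\log n)$, we get $b=\Omega(k^{1/g}/\log n)$. This exceeds $n^c$ for $c=c_1/(2g)$. ∎
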